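\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[hidelinks]{hyperref}
\newcommand{\C}{\mathbb C}
\newcommand{\Prob}{\mathbb P}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\title{Schur decomposition with precision\\ doubly logarithmic in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Must the word length grow like $\log n$ when we compute a Schur decomposition of order $n$? We show that it need not. Given a stored complex matrix $A$ with $\|A\|_2\le1$, our randomised algorithm finds $Q$ and an upper triangular $T$ with $\|A-QTQ^*\|_2\le\delta$ and $\|Q^*Q-I\|_2\le\delta$, except with probability $p$. It works with $O(\log(1/\delta)+\log\log(n/p))$ mantissa bits and keeps $O(n^2)$ numbers in memory. Colbrook's recent theorem requires $O(\log(n/(\delta p)))$ bits. Our operation count is within his bound $O(n^3\log^2(n/(\delta p)))$, and is $O(n^3)$ once $n$ exceeds a fixed power of $\log(n/p)/\delta$. The same guarantees hold for an arbitrary input that is rounded stochastically. If the input is rounded to nearest, a further $\frac12\log_2n$ bits suffice, and the coefficient $\frac12$ is optimal. The proof does not separate eigenvalues. Green's formula supplies many approximate eigenvectors with a common shift and a residual that is small in a prescribed weighted norm. A barrier function chooses the weights so that successive residuals do not align. In this way half of the columns are triangularised by a process whose length and sensitivity to rounding are independent of the dimension.
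\end{abstract}

\section{Introduction}\label{sec:intro}

Every complex square matrix is unitarily similar to an upper triangular matrix. A backward error analysis of an algorithm for this reduction usually aims at a bound $n^cu$, where $n$ is the order and $u$ the unit roundoff. Such a bound asks for a multiple of $\log n$ bits even when the tolerance is fixed. For non-normal matrices this cost looks hard to avoid, because the known analyses depend on the distances between eigenvalues and on the conditioning of an eigenvector basis. Does the problem itself require it?

Colbrook \cite{Colbrook} recently showed that $O(\log(n/(\delta p)))$ bits and $O(n^3\log^2(n/(\delta p)))$ operations give backward error $\delta$ with failure probability $p$. This settled Problem~3.3 of \cite{Amsel}. We reduce the dependence of the precision on both $n$ and $1/p$ from logarithmic to doubly logarithmic, with no increase in the order of the work.

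We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. For $X$ of order $d$, the trace is $\Tr X$ and the normalised trace is $\tr X=d^{-1}\Tr X$. Unmarked logarithms are natural. The letter $C$ denotes a universal constant whose value may change between occurrences.

As in \cite{Colbrook}, arithmetic is binary with $b$ mantissa bits, $u=2^{-b}$, results are rounded to nearest, and there is no underflow or overflow. In particular, an operation is exact when its result is representable. A rounded real operation, a comparison and the generation of an unbiased bit each have unit cost. The requests $\delta,p$, loop counters and array indices are exact control data. \emph{Stochastic rounding} sends a real number to one of its two floating-point neighbours, with probabilities that make the error have mean zero. We apply it independently to the real and imaginary parts of the entries of a matrix. It has no effect on a matrix that is already stored.

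\begin{theorem}\label{thm:main}
There exist a universal constant $C$ and a randomised floating-point algorithm with the following properties. Let $A\in\C^{n\times n}$ satisfy $\|A\|\le1$, let $\delta,p\in(0,1/2)$, and put
\[
 \ell=\log\frac{\log_2(2n/p)}{\delta}.
\]
The algorithm outputs stored matrices $Q$ and $T$, where $T$ is exactly upper triangular, and the inequalities
\begin{equation}\label{eq:target}
 \|A-QTQ^*\|\le\delta,\qquad \|Q^*Q-I\|\le\delta
\end{equation}
hold together with probability at least $1-p$. Its mantissa length satisfies
\begin{enumerate}
\item[\rm(i)] $b\le C\ell$, if $A$ is given in the working format or is converted to it by stochastic rounding;
\item[\rm(ii)] $b\le\frac12\log_2n+C\ell$, if $A$ is converted by rounding to nearest.
\end{enumerate}
In both cases, each execution keeps at most $Cn^2$ numbers in memory and performs at most
\[
 Cn^3\ell\,\bigl(\ell+\log(1/p)\bigr)
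\]
operations. If $\log n\ge C\ell$, it performs at most $Cn^3$ operations.
\end{theorem}

Since $\ell=O(\log(n/(\delta p)))$, part (ii) contains Theorem~1.1 of \cite{Colbrook}. The term $\frac12\log_2n$ in (ii) is necessary, by an argument of Shah \cite{Shah} recalled in Section~\ref{sec:sharp}. Part (i) shows that this term is caused entirely by the conversion of the input. For fixed $\delta$ and $p$, a stored matrix can be triangularised with $O(n^3)$ operations on mantissas of $O(\log\log n)$ bits.

The memory bound is part of the statement because mantissa length alone can always be reduced by representing a long number with many short ones. Emulating the algorithm of \cite{Colbrook} in that way would still occupy order $n^2\log n$ mantissa bits, against $O(n^2\ell)$ here. We use one floating-point number for each real component. The constants in our bounds are large, so the result is asymptotic, and we do not know whether the remaining $\log\log n$ term is necessary.

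\subsection{Deflation, weights and a moving barrier}
Among $n$ points of the unit disc, two are within $O(n^{-1/2})$ of each other. With the precision in Theorem~\ref{thm:main}(i), we therefore cannot expect to resolve the individual eigenvalues, however the input is regularised. We instead perturb the matrix so that its eigenvalues have high multiplicity. If $V$ has orthonormal columns and $R=(A-zI)V$, then $A-RV^*$ equals $z$ times the identity on the range of $V$. We can deflate this whole subspace and continue on its orthogonal complement.

The obstacle is the accumulation of the residuals. For a normal matrix with eigenvalues spread evenly over the disc, one shift gives about $t^2n$ orthonormal vectors with residual at most $t$. About $t^{-2}$ deflations are needed. Their total backward error is $\|\sum_jR_jR_j^*\|^{1/2}$, and the triangle inequality only bounds this by a constant, however small $t$ is. In this example we can choose the residuals to have orthogonal ranges. For a non-normal matrix nothing forces this, since an approximate eigenvector and its residual can point in unrelated directions.

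We prevent alignment by measuring each new residual in a weighted norm. For any weight $W\succeq I$ with bounded normalised trace, we show that a single shift admits a subspace of dimension proportional to $n$ on which $W^{1/2}(A-zI)$ is small. We take $W$ large in the directions where earlier residuals have accumulated. The trace of a resolvent then controls the spectral norm of the total error.

Section~\ref{sec:kernels} describes the accuracy required of the matrix kernels. Sections~\ref{sec:weighted} and~\ref{sec:barrier} construct the subspace and the barrier. Section~\ref{sec:halving} combines them to prove Proposition~\ref{prop:halving}, the central result, in which neither the kernel accuracy nor the bound on the number of calls depends on the dimension. Section~\ref{sec:short} implements the kernels with short mantissas. Section~\ref{sec:global} gives the full algorithm and its backward error, and Section~\ref{sec:completion} completes the proof.

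\subsection{Relation to earlier work}
Banks, Garza-Vargas, Kulkarni and Srivastava \cite{Banks} diagonalise a general matrix in nearly matrix multiplication time with $O(\log^4(n/\delta)\log n)$ bits. Colbrook \cite{Colbrook} combines their Gaussian regularisation with a sharper analysis of the sign iteration. In \cite{ColbrookDet} he gives a deterministic regularisation in exact arithmetic. All three papers make the eigenvalue gap and the eigenvector condition number polynomial in $n/\delta$. We use the theorem of \cite{Colbrook} only for a final block whose order is polynomial in $\log(n/p)/\delta$. For Hermitian matrices, Shah \cite{Shah} needs $\log_2(1/\delta)+O(\log n+\log\log(1/\delta))$ bits. His dependence on $\delta$ and his operation count are better than ours, while our dependence of the precision on $n$ is smaller.

Several of our tools come from elsewhere. Deflating numerical null spaces of shifted matrices is the basis of Kublanovskaya's staircase reduction; see \cite{GolubWilkinson}. The integral in Lemma~\ref{lem:green} is a weighted variant of the regularised spectral density used in Hermitisation and in the theory of the Brown measure \cite{Girko,HaagerupSchultz}. Lemma~\ref{lem:barrier} is the upper barrier argument of Batson, Spielman and Srivastava \cite{BSS}, for updates of higher rank as in \cite{SHS}. We extract bases by random sampling \cite{HMT} and complete them with a block reflector \cite{SunBischof}.

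Stochastic rounding is surveyed in \cite{Croci}, and Fasi and Mikaitis \cite{FasiMikaitis} emulate it in standard floating-point arithmetic. Its effect on pairwise summation is studied in \cite{ElArar}, and Tropp \cite{TroppApplied} analyses stochastic rounding errors by matrix concentration. Section~\ref{sec:short} uses these ideas. The contribution of this paper is a reduction of the non-normal Schur problem that tolerates kernel errors of the size they provide.

\section{Kernels and short programs}\label{sec:kernels}
Our kernels are multiplication, addition or subtraction, and the normalised trace. One factor in a multiplication may be a scalar. A call is \emph{$\nu$-accurate} if its result, denoted by $\fl(\cdot)$, satisfies the appropriate inequality among
\begin{equation}\label{eq:kernels}
\begin{aligned}
 \|\fl(XY)-XY\|&\le\nu(1+\|X\|)(1+\|Y\|),\\
 \|\fl(X\pm Y)-(X\pm Y)\|&\le\nu(1+\|X\|+\|Y\|),\\
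 |\fl(\tr X)-\tr X|&\le\nu(1+\|X\|).
\end{aligned}
\end{equation}
Taking adjoints, extracting a block and assembling a matrix from a bounded number of blocks are exact. We call these operations \emph{copies}. Scalar constants are supplied with relative error at most $\nu$. Until Section~\ref{sec:short}, we assume nothing else about the errors. They may depend in any way on the computation so far.

\begin{lemma}[Short programs]\label{lem:program}
For each integer $q\ge1$ there is $a\ge1$ with the following property. Consider a program of at most $q$ instructions, each a kernel operation, a copy, or a map $H\mapsto H^{-\alpha}$ with $\alpha\in\{1/2,1\}$. Let $P\ge4$ be a given power of four. Suppose that, in exact arithmetic, all inputs and intermediate values have norm at most $P$, and each argument $H$ of an inverse power is Hermitian with $H\succeq P^{-1}I$. If $\nu\le P^{-a}$, the outputs can be computed to within $P^a\nu$ by $O(qP^2\log(1/\nu))$ $\nu$-accurate calls. The operands of these calls have norm at most $P^a$, and $O(q)$ matrices are stored at a time.
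\end{lemma}
\begin{proof}
Suppose that the operands of an instruction are known to within $\rho$, where $\nu\le\rho\le P^{-2}/C$. We claim that its result can be computed to within $CP^4\rho$. For a kernel operation or a copy this follows from \eqref{eq:kernels}.

For an inverse power, set $X=I-H/P$, so that $0\preceq X\preceq(1-P^{-2})I$ and $H^{-\alpha}=P^{-\alpha}(I-X)^{-\alpha}$. With $t=\lceil P^2\log_2(1/\nu)\rceil$, evaluate
\[
 Y_t=I,\qquad Y_j=I+\frac{j+\alpha}{j+1}\,XY_{j+1}\quad(j=t-1,\ldots,0).
\]
The scalar factors lie in $(0,1]$, so $\|Y_j\|\le P^2$. The matrix $Y_0$ is a partial sum of the binomial series for $(I-X)^{-\alpha}$, with remainder at most $P^2(1-P^{-2})^t\le P^2\nu$. The computed $X$, which need not be Hermitian, has error $O(\rho)$. If $\rho_j$ is the error in $Y_j$ and $\rho_{j+1}\le P^2$, then
\[
 \rho_j\le(1-P^{-2})\rho_{j+1}+CP^2\rho.
\]
By induction $\rho_j\le CP^4\rho\le P^2$ for every $j$, which proves the claim. After $q$ instructions the error is at most $(CP^4)^{q+1}\nu$, allowing for the constants. A sufficiently large $a$ gives the conclusion and justifies the smallness assumption at every instruction.
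\end{proof}

\section{Approximate eigenvectors with a weighted residual}\label{sec:weighted}
In this section $B,W\in\C^{d\times d}$ satisfy
\begin{equation}\label{eq:BW}
 \|B\|\le2,\qquad W=W^*\succeq I,\qquad \tr W\le5,
\end{equation}
and $\eta\le2^{-7}$ is a power of two. For $z\in\C$ and positive semidefinite $H$, define
\[
 H_z=(zI-B)^*W(zI-B),\qquad
 \varphi(H)=\tr\bigl[\eta^8(H+\eta^2I)^{-4}\bigr].
\]
Thus $\varphi(H)$ is a smoothed count of the proportion of eigenvalues of $H$ below $\eta^2$. We first show that this proportion is bounded below for some shift.

\begin{lemma}[A common shift]\label{lem:green}
Under \eqref{eq:BW}, there is $z$ with $|z|\le3$ and $\varphi(H_z)\ge(\eta/7)^4$.
\end{lemma}
\begin{proof}
Put $D=W^{1/2}$ and $M=D(zI-B)$, so that $H_z=M^*M$. Set
\[
 K=\eta^2(M^*M+\eta^2I)^{-1},\qquad
 K'=\eta^2(MM^*+\eta^2I)^{-1},\qquad
 Y=(M^*M+\eta^2I)^{-1}M^*.
\]
These are smooth functions on the plane. Since $\partial_{\bar z}M=0$ and $\partial_{\bar z}M^*=D$,
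\[
 \partial_{\bar z}Y
 =(M^*M+\eta^2I)^{-1}D\bigl[I-M(M^*M+\eta^2I)^{-1}M^*\bigr]
 =\eta^{-2}KDK'.
\]
Green's formula therefore gives
\begin{equation}\label{eq:green}
 \frac1{2\pi\mathrm i}\oint_{|z|=3}Y\,dz
 =\frac1{\pi\eta^2}\iint_{|z|\le3}KDK'\,dx\,dy,\qquad z=x+\mathrm iy.
\end{equation}
On the circle, $\|M^{-1}\|\le1$, and $M^{-1}-Y=KM^{-1}$ has norm at most $\eta^2$. The contour integral of $M^{-1}=(zI-B)^{-1}D^{-1}$ is $2\pi\mathrm iD^{-1}$. Hence the left side of \eqref{eq:green} is within $3\eta^2$ of $D^{-1}$. By convexity, $\tr D^{-1}\ge(\tr W)^{-1/2}\ge5^{-1/2}$. Taking normalised traces, we find a point of the disc at which
\[
 |\tr(KDK')|\ge\eta^2(5^{-1/2}-3\eta^2)/9.
\]
The matrices $K$ and $K'$ have the same eigenvalues. H\"older's inequality for Schatten norms, with exponents $4,2,4$, gives
\[
 |\tr(KDK')|\le(\tr K^4)^{1/2}(\tr W)^{1/2}\le\sqrt{5\varphi(H_z)}.
\]
Since $(5^{-1/2}-3\eta^2)/(9\sqrt5)\ge1/49$, the result follows.
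\end{proof}

The bound involves $\tr W$ but not $\|W\|$. This is essential, because the weights used later have norm as large as a power of $1/\eta$. To turn the small eigenvalues into a basis, we sample with random signs.

\begin{lemma}[Sign sampling]\label{lem:signs}
There is a universal power of two $c_0\le1$ with the following property. Let $X$ be Hermitian of order $d$, with $0\preceq X\preceq I$, and let $\Omega$ be a $d\times k$ matrix of independent uniform signs. If $1\le k\le c_0\Tr X$, then, with probability at least $1-2e^{-k}$,
\[
 \tfrac12(\Tr X)I\preceq\Omega^*X\Omega\preceq\tfrac32(\Tr X)I.
\]
\end{lemma}
\begin{proof}
The Hanson--Wright inequality \cite[Theorem~1.1]{RV} states that, for a real square matrix $M$, a vector $\omega$ of independent uniform signs and a universal $c>0$,
\[
 \Prob\{|\omega^TM\omega-\Tr M|>t\}
 \le2\exp\bigl(-c\min\{t^2/\|M\|_F^2,\ t/\|M\|\}\bigr).
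\]
For a unit vector $x\in\C^k$, the number $x^*\Omega^*X\Omega x$ is such a quadratic form, with $M$ the entrywise real part of $X\otimes\bar xx^T$. Here $\Tr M=\Tr X$, $\|M\|\le1$ and $\|M\|_F^2\le\Tr X$. A deviation greater than $\frac14\Tr X$ thus has probability at most $2\exp(-c\Tr X/16)$. The unit sphere of $\C^k$ has a $1/4$-net with at most $81^k$ points, and the norm of a Hermitian matrix is at most twice the largest modulus of its quadratic form on that net. A union bound proves the lemma for $c_0\le c/96$.
\end{proof}

Set $\kappa=2^{-16}c_0\eta^4$. Let $\mathcal G$ consist of the points of the lattice $2^{-19}\kappa\eta^5(\mathbb Z+\mathrm i\mathbb Z)$ whose real and imaginary parts lie in $[-3,3]$. Given $k$, let $E$ be the first $k$ columns of $I_d$. We add $EE^*$ to $H_z$ so that the new basis is nearly orthogonal to $E$. This makes its unitary completion well conditioned.

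\begin{lemma}[A deflating basis]\label{lem:basis}
Assume \eqref{eq:BW}, $\|W\|\le16/\kappa^2$ and $1\le k\le2\kappa d$. Suppose that $z\in\mathcal G$ maximises $\varphi(H_z+EE^*)$ over $\mathcal G$ to within $2^{-14}\eta^4$. Draw a $d\times k$ matrix $\Omega$ of independent uniform signs and set
\begin{equation}\label{eq:basis}
\begin{gathered}
 K=\eta^2(H_z+EE^*+\eta^2I)^{-1},\qquad
 V=K^2\Omega(\Omega^*K^4\Omega)^{-1/2},\qquad R=(B-zI)V,\\
 \Gamma=I-V^*E,\qquad U=I-(V-E)\Gamma^{-1}(V-E)^*.
\end{gathered}
\end{equation}
With probability at least $1-6e^{-k}$, these matrices are defined,
\begin{equation}\label{eq:conditioning}
 \|\Omega\|^2\le2d,\qquad
 \Omega^*K^4\Omega\succeq2^{-13}\eta^4d\,I,\qquad \|I-\Gamma\|\le1/2,
\end{equation}
the matrix $U$ is unitary, $UE=V$, and
\begin{equation}\label{eq:residual}
 R^*WR\preceq24\eta I.
\end{equation}
\end{lemma}
\begin{proof}
Move the shift of Lemma~\ref{lem:green} to a nearest point of $\mathcal G$. The singular values of $W^{1/2}(zI-B)$ change by at most $(4/\kappa)2^{-19}\kappa\eta^5=2^{-17}\eta^5$. The function $\sigma\mapsto(1+\sigma^2/\eta^2)^{-4}$ has Lipschitz constant at most $4/\eta$, so $\varphi$ decreases by at most $2^{-15}\eta^4$. By interlacing, adding the rank-$k$ matrix $EE^*$ decreases it by at most $k/d\le2^{-15}\eta^4$. For the selected shift we obtain
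\[
 \tr K^4\ge(7^{-4}-2^{-13})\eta^4\ge(\eta/8)^4.
\]
In particular $k\le c_0\Tr K^4$, and Lemma~\ref{lem:signs} applies to each of $K^4$, $K^3$ and $I$. Assume its three conclusions. They give the first two bounds in \eqref{eq:conditioning}, and $V^*V=I$.

Put $H=H_z+EE^*$. Since $K^2HK^2=\eta^2K^3(I-K)\preceq\eta^2K^3$ and $\tr K^3\le(\tr K^4)^{3/4}$,
\[
 R^*WR+V^*EE^*V=V^*HV
 \preceq3\eta^2\frac{\tr K^3}{\tr K^4}\,I
 \preceq3\eta^2(\tr K^4)^{-1/4}I\preceq24\eta I.
\]
This proves \eqref{eq:residual} and $\|V^*E\|^2\le24\eta<1/4$.

Finally, let $X=V-E$. Then $X^*E=-\Gamma$, so $UE=E+X=V$. Also $X^*X=\Gamma+\Gamma^*$, and hence
\[
 U^*U=I-X\bigl[\Gamma^{-1}+(\Gamma^*)^{-1}
 -(\Gamma^*)^{-1}(\Gamma+\Gamma^*)\Gamma^{-1}\bigr]X^*=I.\qedhere
\]
\end{proof}

\section{A barrier for the accumulated residual}\label{sec:barrier}
For a matrix $F$ and a number $\beta>\|F\|^2$, define
\[
 \Phi_\beta(F)=\Tr(\beta I-FF^*)^{-1}.
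\]
We advance $\beta$ twice at each deflation. The first advance absorbs the new residual, as in \cite{BSS}. The second absorbs the rounding error in the stored residual matrix.

\begin{lemma}[Barrier step]\label{lem:barrier}
Let $\|F\|^2<\beta$, let $\Delta>0$, and set $G=((\beta+\Delta)I-FF^*)^{-1}$. Suppose that
\begin{equation}\label{eq:barrier-conditions}
 R^*GR\preceq\tfrac12I,\qquad \Tr(R^*G^2R)\le\tfrac12\Delta\Tr G^2.
\end{equation}
Then $\|FF^*+RR^*\|<\beta+\Delta$. If, moreover, $U$ is unitary and
\[
 F_+F_+^*\preceq U^*(FF^*+RR^*)U+\Delta I,
\]
then $\|F_+\|^2<\beta+2\Delta$ and $\Phi_{\beta+2\Delta}(F_+)\le\Phi_\beta(F)$.
\end{lemma}
\begin{proof}
The first condition gives $RR^*\preceq\frac12G^{-1}$, so $G^{-1}-RR^*$ is positive definite. This is the first assertion. By the Woodbury identity,
\[
 \Tr(G^{-1}-RR^*)^{-1}
 =\Tr G+\Tr\bigl[(I-R^*GR)^{-1}R^*G^2R\bigr]
 \le\Tr G+\Delta\Tr G^2.
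\]
For $x>0$ we have $(x+\Delta)^{-1}+\Delta(x+\Delta)^{-2}\le x^{-1}$. Summing over the eigenvalues of $\beta I-FF^*$ bounds the right side by $\Phi_\beta(F)$. The remaining assertions follow from
\[
 (\beta+2\Delta)I-F_+F_+^*\succeq U^*(G^{-1}-RR^*)U.\qedhere
\]
\end{proof}

\section{Halving the dimension}\label{sec:halving}
Let $X$ be a stored matrix of order $m$, and let $\eps\le1/4$ be a power of two. Choose
\begin{equation}\label{eq:parameters}
 \eta=\frac{\eps^2}{256},\quad \tau=48\eta,\quad
 \Delta=\tau\kappa,\quad k=\lfloor\kappa m\rfloor,\quad
 J=\Bigl\lceil\frac m{2k}\Bigr\rceil,\quad \beta_j=\tau+2j\Delta,
\end{equation}
with $\kappa$ and $\mathcal G$ as in Section~\ref{sec:weighted}. We assume $m\ge1/\kappa$. Then $k\ge\kappa m/2$, $J\le1/\kappa$ and $\beta_J\le3\tau$.

The procedure \textsc{Halve} stores three matrices of order $m$, initially $S_0=X$, $F_0=0$ and $Q_0=I$. Before step $j$, where $0\le j<J$, put $r=jk$ and $d=m-r>m/2$. The first $r$ columns of $S_j$ vanish below the diagonal, and the last $d$ columns of $F_j$ vanish. Writing $[\,\cdot\,]_d$ for the trailing principal block of order $d$, define
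\begin{equation}\label{eq:weight}
 B=[S_j]_d,\qquad G=\bigl((\beta_j+\Delta)I-F_jF_j^*\bigr)^{-1},\qquad
 W=I+\Bigl[\tau G+\frac{G^2}{\tr G^2}\Bigr]_d.
\end{equation}
Evaluate $\varphi(H_z+EE^*)$ at the points of $\mathcal G$, one at a time, and keep a point $z$ at which the computed value has largest real part. Then draw $\Omega$ and form \eqref{eq:basis}. Let $\widetilde U=I_r\oplus U$, and let $\widetilde V,\widetilde R$ be $V,R$ preceded by $r$ zero rows. The exact update is
\begin{equation}\label{eq:update}
 S'=\widetilde U^*(S_j-\widetilde R\widetilde V^*)\widetilde U,\qquad
 F'=\widetilde U^*(F_j+\widetilde R\widetilde V^*)\widetilde U,\qquad
 Q'=Q_j\widetilde U.
\end{equation}
The first $r$ columns of $S'$ are those of $S_j$. The first $k$ columns of $[S']_d$ are $U^*(BV-R)=zE$. Since $V^*U=E^*$, the last $d-k$ columns of $F'$ vanish. We assign these known blocks directly and compute the others. The stored results are $S_{j+1},F_{j+1},Q_{j+1}$, and they have the required zeros exactly. The procedure returns $\widehat Q=Q_J$ and $S=S_J$.

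\begin{proposition}[Halving with dimension-independent accuracy]\label{prop:halving}
There is a universal integer $a_1\ge2$ such that the following holds whenever $\|X\|\le3/2$ and $m\ge\eps^{-a_1}$. The procedure \textsc{Halve} makes at most $\eps^{-a_1}$ kernel calls and copies, and stores a bounded number of matrices of dimensions at most $m$. The first $Jk\ge m/2$ columns of $S$ vanish below the diagonal. Outside an event of probability at most $e^{-1/\eps}$, if every call with operands of norm at most $\eps^{-a_1}$ is $\eps^{a_1}$-accurate, then there is a unitary $Z$ with
\begin{equation}\label{eq:stage}
 \|\widehat Q-Z\|\le\eps,\qquad \|Z^*XZ-S\|\le\eps.
\end{equation}
\end{proposition}
\begin{proof}
Put $\rho=\Delta/3$. We show inductively that there are unitary matrices $Z_j$ for which
\begin{equation}\label{eq:invariant}
\begin{gathered}
 \|Q_j-Z_j\|\le j\rho,\qquad \|Z_j^*XZ_j-S_j-F_j\|\le2j\rho,\\
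 \|F_j\|^2<\beta_j,\qquad \Phi_{\beta_j}(F_j)\le m/\tau.
\end{gathered}
\end{equation}
These bounds hold for $j=0$ with $Z_0=I$. We have $\sqrt{3\tau}=3\eps/4$ and $2J\rho\le2\tau/3\le\eps/4$. Thus \eqref{eq:invariant} implies $\|S_j\|\le2$, and at $j=J$ it implies \eqref{eq:stage}.

Assume \eqref{eq:invariant} for some $j<J$. In what follows, \eqref{eq:weight}, \eqref{eq:basis} and \eqref{eq:update} denote exact functions of the stored state, the selected shift and $\Omega$. We have
\[
 (3\tau)^{-1}I\preceq G\preceq\Delta^{-1}I,\qquad
 \Tr G\le\Phi_{\beta_j}(F_j)\le m/\tau.
\]
Consequently
\[
 W\succeq I,\qquad \tr W\le1+2m/d\le5,\qquad
 \|W\|\le1+\kappa^{-1}+9\kappa^{-2}\le16\kappa^{-2}.
\]
Also $k\le\kappa m\le2\kappa d$.

Each evaluation of $\varphi(H_z+EE^*)$ from $S_j,F_j,z$ is a program of bounded length. Its intermediate values are bounded by a fixed power of $1/\eps$. The quantities it inverts are $G^{-1}\succeq\Delta I$, $\tr G^2\ge1$ and $H_z+EE^*+\eta^2I\succeq\eta^2I$. Lemma~\ref{lem:program} therefore applies with $P$ a fixed power of $1/\eps$. For sufficiently large $a_1$, every value is computed to within $2^{-15}\eta^4$. The selected shift then satisfies the hypothesis of Lemma~\ref{lem:basis}. Since $\Omega$ is drawn afterwards, the conclusions of that lemma hold with conditional probability at least $1-6e^{-k}$. Assume that they do.

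The evaluation of \eqref{eq:update} is another program of bounded length. In it we replace $\Omega$ by $2^{-i}\Omega$, where $d\le4^i<4d$, which does not change $V$. We compute $\Gamma^{-1}$ as $(\Gamma^*\Gamma)^{-1}\Gamma^*$. By \eqref{eq:conditioning}, the scaled sample has norm at most $\sqrt2$, and the two new arguments of inverse powers are bounded below by $2^{-15}\eta^4I$ and $I/4$. Lemma~\ref{lem:program} applies again with $P$ a fixed power of $1/\eps$. Increasing $a_1$ if necessary, we obtain
\begin{equation}\label{eq:local}
 \|S_{j+1}-S'\|,\quad \|F_{j+1}-F'\|,\quad \|Q_{j+1}-Q'\|\ \le\ \rho.
\end{equation}
As $S'+F'=\widetilde U^*(S_j+F_j)\widetilde U$, the first line of \eqref{eq:invariant} follows for $Z_{j+1}=Z_j\widetilde U$.

The two nonconstant terms in $W$ correspond to the two conditions in \eqref{eq:barrier-conditions}. Indeed, \eqref{eq:residual} gives
\[
 \widetilde R^*G\widetilde R\preceq\frac{24\eta}{\tau}I=\frac12I,\qquad
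 \Tr(\widetilde R^*G^2\widetilde R)\le24\eta k\tr G^2
 =\frac{\tau k}{2m}\Tr G^2\le\frac\Delta2\Tr G^2.
\]
Since $F_j\widetilde V=0$ and $\widetilde V^*\widetilde V=I$,
\[
 F'F'^*=\widetilde U^*(F_jF_j^*+\widetilde R\widetilde R^*)\widetilde U.
\]
The first assertion of Lemma~\ref{lem:barrier} shows that $\|F'\|\le1$. By \eqref{eq:local},
\[
 F_{j+1}F_{j+1}^*\preceq F'F'^*+(2\rho+\rho^2)I\preceq F'F'^*+\Delta I.
\]
The rest of Lemma~\ref{lem:barrier} now proves the second line of \eqref{eq:invariant} at step $j+1$.

There are at most $J(|\mathcal G|+1)$ programs in all. This number is bounded by a fixed power of $1/\eps$, so Lemma~\ref{lem:program} gives the stated bounds on calls, operands and storage when $a_1$ is large enough. The total probability of an unsuccessful sample is at most $6Je^{-k}\le6\kappa^{-1}e^{-\kappa m/2}$. This is at most $e^{-1/\eps}$ for $m\ge\eps^{-a_1}$ and large $a_1$.
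\end{proof}

Each computed step is compared with an exact step from the same stored state. The local errors are therefore added, and are never multiplied by the sensitivity of later steps.

\section{Kernels with short mantissas}\label{sec:short}
Rounding the entries of a matrix to nearest can already cause a relative error of order $\sqrt n\,u$ in the spectral norm. We avoid this loss by making the errors independent and centred. The random choices are made in software, and each machine operation is still rounded to nearest.

\begin{lemma}[Centred addition]\label{lem:addition}
Let $h,L$ be positive integers with $2h+6\le b\le L$. From stored reals $x,y$ of modulus at most $2^L$, one can compute in $O(L)$ operations a random number
\[
 x\boxplus y=x+y+\theta+\xi
\]
with at most $h+3$ significant bits. Here $\theta$ is determined by $x,y$, and
\[
 |\theta|\le2^{1-L},\qquad \mathbb E\xi=0,\qquad |\xi|\le2^{-h}(|x|+|y|).
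\]
\end{lemma}
\begin{proof}
Replace any operand of modulus below $2^{-L}$ by zero. This defines $\theta$. Return zero if both operands now vanish. Otherwise use doublings and comparisons to find the largest power of two $g\le2^{-h-1}\max\{|x|,|y|\}$.

The number $|x|/g$ is less than $2^{h+2}$, and its binary expansion has $O(L)$ places. Its digits can be read by comparisons, scalings by two and removal of the leading digit, all of which are exact. Draw bits until the first $1$ appears or the fractional places are exhausted. If it appears in position $i$ and the $i$th fractional digit is $1$, round $|x|/g$ up to an integer. In every other case round down. The probability of rounding up equals the fractional part, so this rounds $x$ to a multiple of $g$ without bias. Treat $y$ in the same way. The sum of the results is a multiple of $g$ of modulus at most $2^{h+3}g$ and is computed exactly. Its random error is less than $2g$ in modulus.
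\end{proof}

An operand of modulus greater than $2^L$ causes an abort. We call $x\boxplus0$ the \emph{shortening} of $x$. The product of two shortened numbers is exact because $b\ge2h+6$.

We need one concentration bound. Let $\Xi$ have at most $N$ rows and columns and be a sum of independent random matrices. Suppose that each summand is supported on one fixed entry, which is real, centred and bounded in modulus by a constant. If the squares of these constants sum to at most $\sigma^2$ along each row and each column, then
\begin{equation}\label{eq:hoeffding}
 \Prob\{\|\Xi\|>\lambda\sigma\}\le2Ne^{-\lambda^2/8}\qquad(\lambda>0).
\end{equation}
This is the matrix Hoeffding inequality \cite[Theorem~1.3]{Tropp} applied to the Hermitian dilations of the summands, whose squares are diagonal.

\begin{proposition}[Accurate kernels]\label{prop:kernels}
For each integer $a\ge1$ there is an integer $a'\ge a$ with the following property. Suppose that $L$ is a power of two and
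\[
 L\ge64\log_2(2n),\qquad n\ge L^{a'},\qquad a'\log_2L\le b\le L.
\]
Then each kernel on matrices of dimensions at most $n$ can be implemented with at most $n^3L^{-a}$ operations and $O(n^2)$ stored numbers. For any operands of norm at most $L^a$, the call is $L^{-a}$-accurate with probability at least $1-e^{-L^2/10}$.
\end{proposition}
\begin{proof}
The hypotheses give $L^{a'}\le n\le2^{L/64}$, so we may make $L$ as large as we wish by increasing $a'$. Take $h$ to be a sufficiently large multiple of $\log_2L$, depending only on $a$. In particular $2^h\ge L^2$. Then take $a'$ large enough that $2h+6\le b$. We pad with zeros, so all products below have order $N\le2n\le2^{L/64}$, a power of two. Every use of \eqref{eq:hoeffding} has $\lambda=L$, and we count the exceptional events at the end.

\emph{Sums, scalar multiples and traces.}
Add real matrices entrywise with $\boxplus$. A row or column of $X$ has norm at most $\|X\|$, so \eqref{eq:hoeffding} bounds the error by $L2^{-h}(\|X\|+\|Y\|)+2^{1-L}N$. Taking $Y=0$ gives the error of shortening a matrix. For a scalar multiple, shorten both operands and multiply exactly. For a normalised trace, ordinary pairwise summation and a division give error at most $Cu\log_2(2N)\|X\|$.

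\emph{Classical products.}
Let $X,Y$ be real matrices of order $N$ with shortened entries, and put $\bar x=1+\|X\|$ and $\bar y=1+\|Y\|$. For a dyadic interval $\cI\subseteq\{1,\ldots,N\}$, let $\Pi_\cI=X_{:,\cI}Y_{\cI,:}$. The computed matrix $\widehat\Pi_\cI$ is exact when $\cI$ is a singleton. Otherwise, if $\cI',\cI''$ are the halves of $\cI$, set
\[
 \widehat\Pi_\cI=\widehat\Pi_{\cI'}\boxplus\widehat\Pi_{\cI''}
 =\widehat\Pi_{\cI'}+\widehat\Pi_{\cI''}+\Theta_\cI+\Xi_\cI,
\]
using fresh bits for every entry. Then
\begin{equation}\label{eq:tree}
 \widehat\Pi_\cI-\Pi_\cI=\sum_{\cJ\subseteq\cI,\ |\cJ|\ge2}(\Theta_\cJ+\Xi_\cJ),
\end{equation}
where the sum is over dyadic intervals. The terms $\Theta_\cJ$ have total norm at most $2^{1-L}N^2\le\min\{2^{-h},\frac12N^{-1/2}\}$.

Define $\alpha_{i,\cI}^2=\bar y^2(\|X_{i,\cI}\|^2+|\cI|/N)$. This quantity is additive in $\cI$, and row $i$ of $\Pi_\cI$ has norm at most $\alpha_{i,\cI}$. We claim that row $i$ of $\widehat\Pi_\cI$ has norm at most $2\alpha_{i,\cI}$. We make the corresponding claim for columns, with the roles of $X$ and $Y$ exchanged.

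Suppose that the claims hold for intervals of length less than $2^t$, and condition on the computation for those intervals. The entries of all the matrices $\Xi_\cJ$ with $|\cJ|=2^t$ are then independent and centred. By Lemma~\ref{lem:addition}, the squares of their bounds along row $i$ of $\Xi_\cJ$ sum to at most
\[
 2\cdot4^{-h}\bigl(4\alpha_{i,\cJ'}^2+4\alpha_{i,\cJ''}^2\bigr)
 =8\cdot4^{-h}\alpha_{i,\cJ}^2.
\]
For every dyadic $\cI$ of length at least $2^t$, additivity and \eqref{eq:hoeffding} bound row $i$ of $\sum_{\cJ\subseteq\cI,\,|\cJ|=2^t}\Xi_\cJ$ by $3L2^{-h}\alpha_{i,\cI}$. Columns are treated in the same way. Now take $|\cI|=2^t$, and add these bounds to those obtained at the earlier levels. By \eqref{eq:tree}, the error in row $i$ is at most
\[
 3L2^{-h}(\log_2N)\,\alpha_{i,\cI}+\tfrac12N^{-1/2}\le\alpha_{i,\cI}.
\]
This continues the induction.

For the full interval, $\alpha_{i,\cI}\le\bar x\bar y$, and likewise for columns. Under the same conditioning, \eqref{eq:hoeffding} therefore bounds the whole matrix $\sum_{|\cJ|=2^t}\Xi_\cJ$ by $3L2^{-h}\bar x\bar y$. Summing over $t$ in \eqref{eq:tree}, we find that the product has error at most $L^22^{-h}\bar x\bar y$. Complex operations reduce to a fixed number of real ones. Including the shortening of operands, all the kernels described so far are $\nu_0$-accurate with $\nu_0=CL^22^{-h}$.

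\emph{Reducing the work.}
Apply $s=6(a+2)\log_2L$ levels of Strassen's recursion \cite{Strassen}, with the sums above and the classical product at the leaves. Choose $a'$ so that $n\ge8^s$. One level forms seven products of signed sums of at most two blocks, and combines at most four of them in each output block. By \eqref{eq:kernels}, the accuracy $\nu_i$ with $i$ levels satisfies $\nu_{i+1}\le C(\nu_i+\nu_0)$ while $\nu_i\le1$. Thus $\nu_s\le(2C)^s\nu_0\le L^{-a}$ for our choice of $h$. All operands are bounded by a power of $L$ depending only on $a$, so there is no abort.

Since $(7/8)^s\le L^{-a-2}$ and $7^s\le(7/8)^sn$, the number of operations is
\[
 O\bigl(L\,[(7/8)^sn^3+7^sn^2]\bigr)=O(L^{-a-1}n^3),
\]
which is at most $n^3L^{-a}$ for large $L$. We run the recursion depth first and evaluate each classical product one entry at a time. This uses $O(n^2)$ storage and leaves the distribution of the errors unchanged. There are $O(7^sn^3)=O(n^4)$ uses of \eqref{eq:hoeffding}. Their total failure probability is at most $Cn^5e^{-L^2/8}\le e^{-L^2/10}$.
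\end{proof}

\section{The algorithm and its global backward error}\label{sec:global}
\subsection{The last block}
We stop halving when the logarithm of the remaining order is comparable with the available precision. At that point we can use the following result.

\begin{theorem}[Colbrook {\cite[Theorem~1.1]{Colbrook}}]\label{thm:colbrook}
For a matrix of order $m$ and norm at most one, and $\delta',p'\in(0,1/2)$, a randomised algorithm produces $Q$ and an exactly upper triangular $T$ that satisfy \eqref{eq:target} with tolerance $\delta'$, with probability at least $1-p'$. A mantissa length of $C\log(m/(\delta'p'))$ suffices, and no execution takes more than $Cm^3\log^2(m/(\delta'p'))$ operations.
\end{theorem}

The conditions on $b$ in \cite[Section~5]{Colbrook} are lower bounds, so any longer mantissa is also admissible. The algorithm in \cite[Section~7]{Colbrook} stores $O(m^2)$ numbers. To avoid spending $\log(1/p)$ bits, we repeat it with a larger failure probability and test the output.

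\begin{lemma}[Verified final stage]\label{lem:finish}
Let $L\ge64$ be a power of two and $\eps=1/L$. Let $X$ be a stored matrix of order $m$ with $\|X\|\le3/2$, and suppose $b\ge C\log(mL)$. A procedure \textsc{Finish} returns $\widehat Q$ and an upper triangular $S$ that satisfy \eqref{eq:stage} for some unitary $Z$, with probability at least $1-p/2$. It uses $O(m^2)$ storage, and its operation count is
\[
 O\bigl(m^3\log^2(mL)\,\lceil\log(2/p)/\log L\rceil\bigr).
\]
\end{lemma}
\begin{proof}
Let $\delta'$ be the largest power of two not exceeding $\eps/(64m)$. Apply Theorem~\ref{thm:colbrook} to $X/2$ with $p'=1/L$, in at most $\lceil\log(2/p)/\log L\rceil$ independent trials. For an output $(\widehat Q,T)$, first check that every real component has modulus at most two. Then compute $X/2-\widehat QT\widehat Q^*$ and $\widehat Q^*\widehat Q-I$ by ordinary multiplication. The error in each component is at most $Cm^3u\le\delta'$. Accept if all computed components have modulus at most $2\delta'$. Return $(\widehat Q,2T)$ for the first accepted trial, or $(I,0)$ if there is none.

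A successful trial has $\|\widehat Q\|\le2$ and $\|T\|\le(3/4+\delta')/(1-\delta')\le1$, so it is accepted. Hence some trial is accepted with probability at least $1-p/2$. For any accepted trial, both residuals have spectral norm at most $5m\delta'\le\eps/12$. It follows that $\|T\|\le1$ and that the unitary polar factor $Z$ of $\widehat Q$ satisfies $\|\widehat Q-Z\|\le\eps/12$. Therefore
\[
 \|X/2-ZTZ^*\|\le\eps/12+(\eps/12)(2+\eps/12)\le\eps/2.\qedhere
\]
\end{proof}

\subsection{Assembling the stages}
Let $a_2$ be the integer $a'$ of Proposition~\ref{prop:kernels} for $a=a_1+2$. Choose a universal integer $a_3\ge a_2$ so that $a_3\log_2L$ bits suffice in Lemma~\ref{lem:finish} whenever $m\le L^{a_2}$. We also require this many bits to represent the points of $\mathcal G$ exactly and to supply the scalar constants with relative error $L^{-a_1}$, when $\eps=1/L$. Then choose $C_1\ge64$ so that $a_3\log_2L\le L/2$ for all $L\ge C_1$. Set
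\begin{equation}\label{eq:schedule}
 L=2^{\lceil\log_2(C_1\log_2(2n/p)/\delta)\rceil},\qquad \eps=1/L,\qquad
 b=\begin{cases}
 a_3\log_2L&\text{in case (i)},\\
 a_3\log_2L+\lceil\frac12\log_2n\rceil&\text{in case (ii)}.
 \end{cases}
\end{equation}
Thus $\log L=O(\ell)$ and $b\le L$. Algorithm~\ref{alg:schur} calls the kernels only when $n>L^{a_2}$, in which case Proposition~\ref{prop:kernels} applies.

\begin{algorithm}[t]
\caption{Schur decomposition by weighted deflation.}\label{alg:schur}
\begin{tabbing}
\hspace{1.3em}\=\hspace{1.3em}\=\hspace{1.3em}\=\kill
\textbf{procedure} \textsc{Triangularise}$(A,\delta,p)$\\
\>Choose $L,\eps,b$ by \eqref{eq:schedule}, and let $A_0$ be the stored input.\\
\>\textbf{if} $n\le L^{a_2}$ \textbf{then return} \textsc{Finish}$(A_0)$.\\
\>$T\leftarrow A_0$, $Q\leftarrow I$, $m\leftarrow n$.\\
\>\textbf{while} $m>0$ \textbf{do}\\
\>\>Let $X=[T]_m$, let $T_{12}$ be the block above it, and let $Q_2$ be the last $m$ columns of $Q$.\\
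\>\>\textbf{if} $m>L^{a_2}$ \textbf{then} $(\widehat Q,S)\leftarrow\textsc{Halve}(X)$ and $m'\leftarrow m-Jk$,\\
\>\>\textbf{else} $(\widehat Q,S)\leftarrow\textsc{Finish}(X)$ and $m'\leftarrow0$.\\
\>\>$T_{12}\leftarrow\fl(T_{12}\widehat Q)$, $[T]_m\leftarrow S$, $Q_2\leftarrow\fl(Q_2\widehat Q)$, $m\leftarrow m'$.\\
\>\textbf{end while}\\
\>\textbf{return} $(Q,T)$.
\end{tabbing}
If a kernel aborts, return $(I,0)$ immediately.
\end{algorithm}

A \emph{stage} is a call of \textsc{Halve} or \textsc{Finish}, together with its updates. There are at most $\log_2(2n)$ stages. The output $T$ is exactly upper triangular on every execution.

\begin{proposition}[Global error]\label{prop:global}
Suppose that $\|A_0-A\|\le\eps$, that every kernel call with operands of norm at most $L^{a_1}$ is $L^{-a_1}$-accurate, and that every stage with $\|X\|\le3/2$ satisfies \eqref{eq:stage}. Then \eqref{eq:target} holds.
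\end{proposition}
\begin{proof}
We show that after $i$ stages there is a unitary $\mathcal Z_i$ with
\begin{equation}\label{eq:global}
 \|Q-\mathcal Z_i\|\le2i\eps,\qquad
 \|\mathcal Z_i^*A\mathcal Z_i-T\|\le(3i+1)\eps.
\end{equation}
This holds initially with $\mathcal Z_0=I$. Since $\eps\log_2(2n)\le\delta/64$, the right sides are at most $\delta/32$ and $\delta/16$. In particular, $Q$, $T$ and their blocks have norm at most $3/2$. The next stage therefore supplies a unitary $Z$ as in \eqref{eq:stage}. For $Y=T_{12}$ or $Y=Q_2$,
\[
 \|\fl(Y\widehat Q)-YZ\|\le\tfrac32\eps+6L^{-a_1}\le2\eps.
\]
The block to the left of $X$ is zero. Hence the new $T$ is within $3\eps$ of $(I\oplus Z)^*T(I\oplus Z)$, and the new $Q$ is within $2\eps$ of $Q(I\oplus Z)$. This proves \eqref{eq:global} with $\mathcal Z_{i+1}=\mathcal Z_i(I\oplus Z)$. At termination,
\[
 \|Q^*Q-I\|\le\frac\delta{32}\Bigl(2+\frac\delta{32}\Bigr)<\delta,\qquad
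 \|A-QTQ^*\|\le\frac\delta{16}+\frac32\cdot\frac\delta{32}\Bigl(2+\frac\delta{32}\Bigr)<\delta.\qedhere
\]
\end{proof}

\section{Precision, probability, and work}\label{sec:completion}
\subsection{Input conversion and failure probability}
Stochastic rounding changes a real number $x$ by at most $2u|x|$. The rows and columns of $A$ have norm at most one. In case (i), we apply \eqref{eq:hoeffding} to the real and imaginary parts, with $\sigma=2u$ and $\lambda=L$. This gives $\|A_0-A\|\le4Lu\le\eps$, except with probability $4ne^{-L^2/8}$. In case (ii), $\|A_0-A\|\le u\|A\|_F\le\sqrt n\,u\le\eps$ always. This is the only place where the extra bits in (ii) are needed.

The algorithm makes at most $(L^{a_1}+2)\log_2(2n)\le L^{a_1+2}$ kernel calls. This number is at most $n$ whenever any call is made. Every call and sample uses fresh bits, so Propositions~\ref{prop:halving} and~\ref{prop:kernels} and Lemma~\ref{lem:finish} apply conditionally on the preceding computation. The hypotheses of Proposition~\ref{prop:global} therefore fail with probability at most
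\[
 4ne^{-L^2/8}+ne^{-L^2/10}+e^{-L}\log_2(2n)+p/2.
\]
The first three terms sum to at most $6ne^{-L}$. Since $L\ge64\log_2(2n/p)$, the whole expression is less than $p$.

\subsection{Precision, storage and operation count}
The precision bounds follow from \eqref{eq:schedule}. The outer loop stores two matrices of order $n$, and the stages reuse a workspace of $O(n^2)$ numbers.

Each kernel call costs at most $n^3L^{-a_1-2}$ operations, whether or not it is accurate. All calls together cost at most $n^3$. Copies, shift comparisons and sign samples add $O(L^{a_1+2}n^2)=O(n^3)$. The last block has order $m\le\min\{n,L^{a_2}\}$, so $\log(mL)=O(\log L)$. By Lemma~\ref{lem:finish}, the total work on every execution is
\[
 O\Bigl(n^3+\min\{n,L^{a_2}\}^3\,\ell\,\bigl(\ell+\log(1/p)\bigr)\Bigr).
\]
Finally, $\ell(\ell+\log(1/p))=O(L^2)$. The work is thus $O(n^3)$ when $n\ge L^{a_2+1}$, which holds if $\log n\ge C\ell$. This completes the proof of Theorem~\ref{thm:main}.\qed

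\subsection{Sharpness}\label{sec:sharp}
A multiple of $\log(1/\delta)$ bits is needed already for $n=1$. Choose at least $1/(6\delta)$ inputs in $[1/2,1]$, separated by $3\delta$. Each input has a floating-point neighbour from which the algorithm must approximate it to within $\delta$ with probability greater than $1/2$. One stored number cannot serve two of these inputs, so $2^{b-1}+1\ge1/(6\delta)$. Consequently part (i) is optimal up to a constant factor when $\delta$ is small and $\delta\le1/\log_2(2n/p)$.

For part (ii) we use Shah's Hadamard example \cite[Proposition~1.1]{Shah}. Let $n$ be a power of four and $\delta\le1/6$. Let $A$ be a Hadamard matrix divided by $2\sqrt n$, and obtain $A'$ by adding $3\delta/n$ to every entry. Both matrices have norm at most one, and $\|A-A'\|=3\delta$. If $u>12\delta/\sqrt n$, rounding to nearest sends both to $A$. No output satisfies \eqref{eq:target} for both, so an algorithm with failure probability below $1/2$ needs
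\[
 b\ge\tfrac12\log_2n+\log_2(1/\delta)-\log_212.
\]
Padding with zeros extends this to every $n$ at the cost of one bit. Thus, for fixed $\delta\le1/6$ and $p<1/2$, with the input rounded to nearest, the least sufficient mantissa length is $(\frac12+o(1))\log_2n$.

\section*{AI declaration}
This paper was written by an AI system. The proofs have not been formally verified, and the algorithm has not been implemented.

\end{document}
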